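# HOW MANY ANCHORS DOES A DEEP NETWORK NEED? MATCHING BOUNDS FOR TRUE PRESERVATION RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anchor constraints are usually sized from a linearized model, with curvature charged as an error term. When such a certificate fails, it does not say whether better anchors would have worked. We determine how many linear constraints the network itself needs. For plain and residual ReLU networks of width $m$, the number per layer is $m$ times the number of activation eigenvalues above an explicit threshold. The bounds match for radii above a width-independent scale and ranks up to a constant fraction of $m^2$, with explicit slack in the threshold and risk level. The lower bound covers arbitrary base weights with a spread readout and active layers, any protected distribution with finite second moments, and every linear design. Activation null-space projection is therefore rank-optimal in this sense. At fixed depth $D$, with eigenvalues $j^{-p}$, radius $\rho$ requires rank $\Theta(m\rho^{2D/p})$, although $O(\rho^2)$ constraints protect the linearized model. The proof builds an update that satisfies every constraint exactly and amplifies a weak unprotected signal at each later layer.

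## 1 INTRODUCTION

A fine-tuning region can fail certification for three reasons: the bound is loose, the anchors were badly chosen, or no design of that size is safe. Only the last forces a provider to give up radius or trainable directions.

Anonymous (2027) ask when safety anchors are enough. They find the exact minimum rank that passes a spectral test built from output gradients and a Hessian bound. They also note that the test is only sufficient, and that their curvature bound deteriorates with depth. This leaves the underlying question open: how many constraints keep the *true* flip risk of a deep network small over a whole update region?

We answer it with matching bounds, neither of which uses a Hessian. The governing matrices are the second moments of the layer inputs. In a plain network, an eigenvalue $\lambda$ at a layer with $r$ trainable matrices remaining matters once $\rho^r\sqrt\lambda$ is comparable to the margin, up to depth-dependent factors. Each such eigenvalue costs order $m$ constraints.

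Sufficiency follows from a standard perturbation argument. The contribution is necessity. The provider may know the population, use arbitrary constraint rows, and couple layers. If the rank is too small, one permitted update still flips a substantial part of the population. Hence linearization understates the required rank by a factor growing with width, and at a given rank the safe radius can be at most the $D$-th root of its linearized value. The appendices contain all proofs.

## 2 SETTING, SPECTRAL COUNTS, AND EARLIER WORK

**The network.** Let $\sigma$ be the ReLU, $h_0=x\in\mathbb R^d$, and $\bar h=[h;1]$. For $l=1,\dots,D$, put

$$z_l=W_l\bar h_{l-1}\in\mathbb R^m,\qquad h_l=\alpha_lh_{l-1}+\sigma(z_l),\qquad f(x)=a^\top h_D+a_0. \tag{1}$$

The first and last layers have no skip term: $\alpha_1=\alpha_D=0$. The other $\alpha_l$ share a value $\alpha$, which is $0$ for a *plain* network and $1$ for a *residual* one. The readout is frozen, with $\|a\|=1$. For $l\ge2$, the matrix $W_l$ without its bias column has operator norm at most $B$. The protected distribution $\nu$ has $f>0$ almost surely and $\mathbb E\|x\|^2<\infty$.

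**Permitted updates.** An update $\Delta=(\Delta_1,\dots,\Delta_D)$ is added to the weights, giving margin $f_\Delta$. Its norm is the joint Frobenius norm. Following Anonymous (2027), a design is a linear map $J\Delta=\sum_lJ_l\Delta_l$, and

$$\operatorname{Risk}(J,\rho)=\sup\{\nu(f_\Delta\le0):\|\Delta\|\le\rho,\ J\Delta=0\}. \tag{2}$$

The *layer rank* of $J$ is $\max_l\operatorname{rank}J_l$. The total rank lies between this number and $D$ times it. Let $k^*(\rho,\epsilon)$ be the least layer rank of a design with risk at most $\epsilon$. Our lower bounds also apply to soft constraints $\|J\Delta\|\le\zeta$, which permit more updates.

**Nondegeneracy.** Fix $\beta\in(0,1]$ and $0<\gamma\le R$. We assume that the readout is spread:

$$\textstyle\sum_t\max(-a_t,0)\ge\beta\sqrt m. \tag{3}$$

Let $\Omega$ be the set of inputs satisfying three conditions:

- $f(x)\ge\gamma$;
- $\|z_D\|+|a_0|\le R$;
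- each of $z_1,\dots,z_{D-1}$ has at least $\beta m$ nonnegative entries.

Put $b=1-\nu(\Omega)$. The ratio $\gamma/R$ is a normalized margin.

**Gains and counts.** Write $\phi_l=\mathbf 1_\Omega\bar h_{l-1}$ for the base network's input to layer $l$. Let $\Sigma_l=\mathbb E\phi_l\phi_l^\top$ and $\Sigma_l^A=\mathbb E\mathbf 1_A\phi_l\phi_l^\top$. Define

$$r_l=D-l+1,\qquad \Gamma_l(g)=\prod_{i>l}(\alpha_i+g),\qquad G_l(\rho)=\rho\,\Gamma_l(\rho/\sqrt{r_l}). \tag{4}$$

Let $n_+$ count positive eigenvalues. The spectral count over the last $L$ layers is

$$N_L(\rho,T,\vartheta)=\min_{\nu(A)\ge1-\vartheta}\ \max_{l>D-L}\ n_+\big(G_l(\rho)^2\Sigma_l^A-T^2I\big). \tag{5}$$

Discarding mass $\vartheta$ keeps rare, large activations from dominating the count. This is unnecessary when the activations have *kurtosis at most $K$*, meaning $\mathbb E(y^\top\phi_l)^4\le K(y^\top\Sigma_ly)^2$ for all $y$ and $l$.

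**Preservation methods.** Orthogonal Gradient Descent constrains updates by output gradients (Farajtabar et al., 2020). Gradient Projection Memory, feature-covariance null-space training, and AlphaEdit make a layer's update vanish on leading activation directions (Saha et al., 2021; Wang et al., 2021; Fang et al., 2025). Our sufficient design is theirs, and its analysis adapts the perturbation lemma of Neyshabur et al. (2018).

**Known limits.** The closest rank frontiers concern first-order drift (Anonymous, 2027; Javidnia, 2026). Springer et al. (2026) show that gradient flow bends into sensitive directions under a curvature-coupling condition. Lu et al. (2026) report experiments in which optimization bypasses parameter, gradient, and representation constraints. Su and Zhang (2026) study when first-order forgetting bounds break down. We know of no earlier matching bound, over all linear designs, for the true finite-radius risk of a deep network.

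**Borrowed ideas.** Boosting a signal along a narrow path appears in handcrafted backdoors (Hong et al., 2022) and in norm-based capacity lower bounds (Golowich et al., 2018). Here the path must fit inside a subspace chosen by the defender. Our reweighting lemma is related to robust scatter estimation (Maronna, 1976; Tyler, 1987) and radial isotropy (Forster, 2002).

## 3 MATCHING BOUNDS ON ANCHOR RANK

Protecting one activation direction in one layer takes $m$ scalar constraints. Protecting the directions counted in (5) is enough.

**Theorem 1 (Activation anchors suffice).** *If $\rho>0$, $\rho\ge B\sqrt D$, $\epsilon>0$, and $\vartheta\ge0$, then*

$$k^*(\rho,\ b+\vartheta+\epsilon)\le m\,N_D\big(3\rho,\ \gamma\sqrt\epsilon/D,\ \vartheta\big). \tag{6}$$

Appendix A gives the short proof. The main result shows that no other design is much cheaper.

**Theorem 2 (Every design pays for the count).** *There are $c,C>0$, depending only on $\beta$, with the following property. Let $1\le L\le D$, $m\ge C\log(2L)$, and $\rho\ge C(1+B\sqrt L)$.*

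*(a) For every $\vartheta\in(0,1)$,*

$$k^*\Big(\rho,\frac{\vartheta}{3L}\Big)\ge c\,m\min\{m,\ N_L(c\rho,R,\vartheta)\}. \tag{7}$$

*(b) If the activations have kurtosis at most $K$, then*

$$k^*\Big(\rho,\frac1{2K}\Big)\ge c\,m\min\{m,\ N_L(c\rho,R,0)\}. \tag{8}$$

The proof is in Appendix D. With $L=D$, both theorems involve the same count. They differ by constant factors in rank and radius, by $RD/(\gamma\sqrt\epsilon)$ in the threshold, and in the stated risk levels. None of these factors depends on width, input dimension, or spectral conditioning once the normalized margin is fixed.

The radius condition is also free of width. Well-conditioned base layers have joint norm of order $B\sqrt{Dm}$, so radius $B\sqrt D$ is a relative change of order $m^{-1/2}$.

## 4 AN UPDATE THAT NO SMALL DESIGN CAN BLOCK

The damaging update has two parts. One *seed* layer reads an unprotected feature and writes it along a random direction $u$. Each later layer reads $u$ and writes a larger signal.

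A design can forbid these rank-one matrices. However, projecting a random one off a subspace of dimension much smaller than $m^2$ barely changes it. We therefore need amplification that tolerates projection error, arbitrary base weights, and changing ReLU patterns.

**Lemma 3 (Stable amplification).** *Put $\kappa=\beta/8$. Let $\|u\|=1$ and $\|v\|\le1$, and set $o_i=u$ for $i<D$ and $o_D=v$. Fix a layer $l$ and an input $x\in\Omega$. Suppose that, for both signs,*

$$a^\top\sigma(\pm v)\le-2\kappa,\qquad \sum_{t:\,z_{i,t}\ge0}\sigma(\pm u_t)^2\ge2\kappa\quad(l\le i<D). \tag{9}$$

*Let $\Delta_i=0$ for $i<l$, and write $\Delta_l\phi_l=\omega o_l+e$ with $\omega\in\mathbb R$. For $i>l$, let*

$$\Delta_i=s\big(o_i[u;0]^\top-E_i\big),\qquad \|E_i\|_{\rm op}\le\kappa^2/4,\qquad s\ge4B/\kappa^2. \tag{10}$$

*Then*

$$R-f_\Delta(x)\ \ge\ \Gamma_l(\kappa s)\big(\kappa|\omega|-2\|e\|\big)-2\sum_{i>l}\Gamma_i(\kappa s)\|\Delta_i\phi_i\|. \tag{11}$$

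The proof follows one scalar potential through the layers (Appendix B).

Using (11) requires the seed to beat every error term *on the same inputs*. Second moments alone do not ensure this, because the inputs with a large seed might be exactly those with large errors. One weight function shared by all layers resolves the difficulty.

**Lemma 4 (Joint reweighting).** *Fix thresholds $\tau_i>0$ for the last $L$ layers, an integer $j\ge1$, and $\vartheta\in(0,1)$. Suppose that whenever $\nu(A)\ge1-\vartheta$, one of these layers has $n_+(\Sigma_i^A-4\tau_iI)\ge j$. Then there are a weight $w(x)\in(0,1]$, a layer $l>D-L$, and a matrix $X\succeq0$ such that, with*

$$S_i=\mathbb E[w\phi_i\phi_i^\top],\qquad q=\phi_l^\top X\phi_l,\qquad M=\mathbb E[wq],$$

1. *$M\ge j$ and $X^{1/2}S_lX^{1/2}\preceq I$;*
2. *$\operatorname{tr}X\le M/\tau_l$ and $\|X\|_{\rm op}\le1/\tau_l$;*
3. *$n_+(S_i-2\tau_iI)<j$ for every $i>l$;*
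4. *$wq\le2Lj/\vartheta$ everywhere.*

*If the hypothesis holds only for the untrimmed matrices $\Sigma_i$, properties 1–3 hold with $w\equiv1$.*

The weight comes from a fixed-point argument (Appendix C). Under the probability measure with density $wq/M$, each error-to-seed ratio is bounded by a weighted second moment. Property 4 converts failure under that measure into failure under $\nu$.

## 5 CONSEQUENCES FOR WIDTH, DEPTH, AND POOL SIZE

**Linearization gives the wrong order.** Eigenvalues below are listed in decreasing order. Appendix E proves the three corollaries.

**Corollary 5 (Depth-root law).** *Fix $D,B,\beta,\gamma,R$, a kurtosis bound $K$, an exponent $p>1$, and $0<\epsilon\le1/(2K)$. Suppose $b=0$, $\lambda_j(\Sigma_l)=O(j^{-p})$ for all $l$ and $j$, and $\lambda_j(\Sigma_1)=\Theta(j^{-p})$ for $j\le m$. Then, with $C'$ and all implied constants independent of $m$ and $d$,*

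$$k^*(\rho,\epsilon)=\Theta\big(m\rho^{2D/p}\big)\qquad\text{for }C'\le\rho\le m^{p/(2D)}. \tag{12}$$

*The linearized margin $f+\nabla f^\top\Delta$ needs layer rank only $O(\min\{\rho^2,\,m\rho^{2/p}\})$.*

In this range, the largest safe radius at layer rank $k$ has order $(k/m)^{p/(2D)}$. The linearized radius has order at least $(k/m)^{p/2}$.

For a concrete case, take $d=m$ and $x_t=t^{-p/2}(2+\varepsilon_t)$ with independent uniform signs $\varepsilon_t$. Use a plain network with $W_l=[I\ \ 0]$, $a=-\mathbf 1/\sqrt m$, and $a_0=1+3(\sum_{t\ge1}t^{-p})^{1/2}$. Each $\Sigma_l$ is a diagonal matrix plus a bounded rank-one matrix, and the hypotheses hold with $\beta=B=\gamma=1$ and $K=3$.

In this example the gradients of the entire population span $m+1$ dimensions. Anchoring all of them makes first-order drift exactly zero. Yet for large $m$, (12) shows that the true risk exceeds $1/6$ at a radius independent of $m$.

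**At large depth, even a constant fraction of all directions buys little.**

**Corollary 6 (Radius ceilings).** *Assume kurtosis at most $K$ and $m\ge C\log(2D)$. Suppose that $\lambda_j(\Sigma_l)\ge R^2/\Lambda^2$ for all $l$, where $j\le m$ and $\Lambda\ge2$. There is $C'$, depending only on $\beta$, such that every design of layer rank below $cjm$ has risk above $1/(2K)$ at radius*

- *$C'(1+B)\sqrt{\log\Lambda}$, in a plain network with $D\ge C'\log\Lambda$;*
- *$C'(1+B\log\Lambda)$, in a residual network with $D\ge C'\log^2\Lambda$.*

Take $j$ proportional to $m$ and $\Lambda$ polynomial in $m$. Designs with a small constant times $m^2$ constraints per layer then fail at radius $O(\sqrt{\log m})$ in plain networks with bounded $B$. In residual networks with $B\le D^{-1/2}$, they fail at a constant radius.

**The number of examples depends on what is anchored.**

**Corollary 7 (Pool sizes).** *In either case of Theorem 2, let $N$ be the minimum on the right-hand side. Meeting the corresponding risk level at radius $\rho$ requires:*

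1. *$n\ge cmN$ examples, if the constraint rows are linear combinations of their margin gradients;*
2. *$n\ge cN$ examples, under any rule that accepts all updates of norm at most $\rho$ leaving their preactivations unchanged.*

*Conversely, in the setting of Theorem 1, put $\tau_l=\gamma^2\epsilon/(DG_l(3\rho))^2$. Suppose $\phi_l^\top(\Sigma_l+\tau_lI)^{-1}\phi_l\le H$ almost surely for all $l$. Draw $n\ge8(H+1)\log(D(m+d+1)/\delta_0)$ independent examples from $\nu$, and impose $\Delta_l\bar h_{l-1}=0$ on each. With probability at least $1-\delta_0$, the risk is at most $b+\epsilon$.*

Item 2 covers nonlinear replay, distillation, and representation penalties on a fixed anchor set, since these cannot detect the update. In the example above, $H=O(\rho^{2D/p})$. Thus order $\rho^{2D/p}$ examples are necessary and, up to a logarithm, sufficient when activations are anchored. Margin gradients do not suffice there at any pool size.

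## 6 SCOPE AND LIMITS

**What is proved.** The bounds concern the true risk (2), at any depth and without a random-weight model. Part (a) of Theorem 2 needs no tail or small-ball assumption beyond finite second moments. The damaging update satisfies $J\Delta=0$ exactly.

**Why the readout must be spread.** With identity layers and $a=-e_1$, freezing the first row of every matrix preserves the margin at all radii, whatever the spectra. A condition such as (3) is therefore needed.

**What is not proved.** The constants are far from practical and have not been optimized. Below radius $C(1+B\sqrt D)$, the lower bound sees at most the last layers, and we claim no match. The thresholds in the two theorems separate when the normalized margin is small. The lower bound treats one protected label; with two labels it applies to each class-conditional distribution for which the signed readout satisfies (3). Attention, normalization layers, and saturating activations are not covered. Rules that evaluate the final model on fresh data lie outside the contract (2).

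## 7 CONCLUSION

Beyond a width-independent radius, the anchor rank of a deep ReLU network is its width times a count of activation eigenvalues. The threshold for that count falls with each later trainable layer. Activation projection attains the bound, and no choice of gradients, aggregates, or oracle directions improves on it beyond the stated slack.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It reports no experiments.

## A SUFFICIENCY: PROOF OF THEOREM 1

Primes denote the updated network. Put $\delta_i=h_i'-h_i$, so $\delta_0=0$ and

$$z_i'-z_i=(W_i+\Delta_i)[\delta_{i-1};0]+\Delta_i\bar h_{i-1}. \tag{13}$$

Write $\rho_i=\|\Delta_i\|_F$. Since $\sigma$ is 1-Lipschitz, induction gives, on $\Omega$,

$$|f_\Delta-f|\le\sum_l\|\Delta_l\phi_l\|\prod_{i>l}(\alpha_i+B+\rho_i). \tag{14}$$

Fix $l$ and let $r=r_l$, so that $B\le\rho/\sqrt r$. If $r\ge2$, the last factor in the product is at most $3\rho$. If $r\ge3$, the arithmetic–geometric mean inequality bounds the product of the other factors by

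$$\big(\alpha+B+\rho/\sqrt{r-2}\big)^{r-2}\le\big(\alpha+3\rho/\sqrt r\big)^{r-2}.$$

For every $r\ge1$, the whole product is therefore at most $\sqrt r\,G_l(3\rho)/(3\rho)$.

Let $T=\gamma\sqrt\epsilon/D$ and $\tau_l=T^2/G_l(3\rho)^2$. Choose $A$ attaining $N_D(3\rho,T,\vartheta)$. Require $\Delta_l$ to vanish on the eigenvectors of $\Sigma_l^A$ with eigenvalue above $\tau_l$. This design has the layer rank in (6), and it ensures

$$\mathbb E\,\mathbf 1_A\|\Delta_l\phi_l\|^2\le\rho_l^2\tau_l. \tag{15}$$

By (14), the triangle inequality, and Cauchy–Schwarz,

$$\|\mathbf 1_{A\cap\Omega}(f_\Delta-f)\|_{L_2(\nu)}\le\frac T{3\rho}\sum_l\rho_l\sqrt{r_l}\le TD=\gamma\sqrt\epsilon.$$

A flip on $\Omega$ requires $|f_\Delta-f|\ge\gamma$. By Markov's inequality, the flipped part of $A\cap\Omega$ has mass at most $\epsilon$. The complement of $A\cap\Omega$ has mass at most $b+\vartheta$. ∎

## B AMPLIFICATION: PROOF OF LEMMA 3

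For $l\le i<D$ and every real $y$,

$$\operatorname{sgn}(y)\,u^\top\big(\sigma(z_i+yu)-\sigma(z_i)\big)\ge2\kappa|y|. \tag{16}$$

Indeed, each coordinate contributes a nonnegative amount because $\sigma$ is monotone. A coordinate with $z_{i,t}\ge0$ and $yu_t>0$ contributes exactly $|y|u_t^2$. Now apply (9).

Define the potential

$$\Phi_i=|u^\top\delta_i|-\kappa\|\delta_i\|\quad(i<D),\qquad \Phi_D=R-f_\Delta(x).$$

Suppose $i\ge l$ and $z_i'-z_i=yo_i+e_i$.

If $i<D$, suppose also that $y$ and $u^\top\delta_{i-1}$ do not have opposite signs. Then (16) and the Lipschitz property give

$$|u^\top\delta_i|\ge\alpha_i|u^\top\delta_{i-1}|+2\kappa|y|-\|e_i\|,\qquad \|\delta_i\|\le\alpha_i\|\delta_{i-1}\|+|y|+\|e_i\|.$$

If $i=D$, the Lipschitz property, positive homogeneity, and (9) give

$$f_\Delta(x)\le a^\top\sigma(yv)+\|z_D\|+\|e_D\|+|a_0|\le R-2\kappa|y|+\|e_D\|.$$

In both cases,

$$\Phi_i\ge\alpha_i\Phi_{i-1}+\kappa|y|-2\|e_i\|. \tag{17}$$

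At $i=l$ we have $\delta_{l-1}=0$, so the terms from the preceding layer vanish. Thus $\Phi_l\ge\kappa|\omega|-2\|e\|$.

At $i>l$, equations (10) and (13) give the decomposition with $y=s\,u^\top\delta_{i-1}$ and

$$\|e_i\|\le(B+s\|E_i\|_{\rm op})\|\delta_{i-1}\|+\|\Delta_i\phi_i\|\le\tfrac12\kappa^2s\|\delta_{i-1}\|+\|\Delta_i\phi_i\|.$$

Substituting into (17) yields

$$\Phi_i\ge(\alpha_i+\kappa s)\Phi_{i-1}-2\|\Delta_i\phi_i\|.$$

This holds whatever the sign of $\Phi_{i-1}$, and its multiplier is nonnegative. Iterating up to $i=D$ proves (11). ∎

## C REWEIGHTING: PROOF OF LEMMA 4

All layer indices range over the last $L$ layers. Let $\psi(t)=\min\{1,\max(t-1,0)\}$ and $\chi_i(\lambda)=\psi(\lambda/\tau_i)/\lambda$, with $\chi_i(0)=0$. Each $\chi_i$ is continuous on $[0,\infty)$ and satisfies

$$\lambda\chi_i(\lambda)\le1,\qquad \chi_i(\lambda)\le\psi(\lambda/\tau_i)/\tau_i. \tag{18}$$

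Put $n_0=2Lj/\vartheta$. Given matrices $0\preceq S_i\preceq\Sigma_i$, define

$$X_i=\chi_i(S_i),\qquad Q=\sum_i\phi_i^\top X_i\phi_i,\qquad w=\frac{n_0}{n_0+Q}.$$

The map $(S_i)_i\mapsto(\mathbb E[w\phi_i\phi_i^\top])_i$ sends this compact convex set of tuples into itself. It is continuous by dominated convergence, so Brouwer's theorem gives a fixed point. There,

$$M_i:=\mathbb E[w\,\phi_i^\top X_i\phi_i]=\operatorname{tr}(X_iS_i)=\operatorname{tr}\psi(S_i/\tau_i)\ge n_+(S_i-2\tau_iI). \tag{19}$$

Suppose every $M_i<j$, and let $A=\{Q\le n_0\}$. Outside $A$ we have $wQ>n_0/2$, so

$$\nu(A^c)\le\frac2{n_0}\sum_iM_i<\vartheta.$$

On $A$ we have $w\ge1/2$, so $\Sigma_i^A\preceq2S_i$. Then (19) gives $n_+(\Sigma_i^A-4\tau_iI)<j$ for every $i$, contradicting the hypothesis.

Let $l$ be the last layer with $M_l\ge j$, and take $X=X_l$. Properties 1 and 2 follow from (18) and (19). Property 3 follows from (19) and the choice of $l$. Property 4 holds because $wq\le wQ\le n_0$.

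For the untrimmed statement, take $w\equiv1$ and $S_i=\Sigma_i$. Equation (19) and the hypothesis directly give some $M_i\ge j$. Choose $l$ and $X$ as before. ∎

## D NECESSITY: PROOF OF THEOREM 2

### D.1 Parameters

Put $\kappa=\beta/8$ and $\eta=10^{-6}\kappa^2$. Choose $C$ large enough that the hypotheses imply

$$\rho\ge1/\eta,\qquad \rho\ge\frac{2B\sqrt L}{\kappa\eta},\qquad m\ge\eta^{-2}.$$

Section D.3 enlarges $C$ once more.

Let $N=N_L(\eta\rho,R,\vartheta)$, with $\vartheta=0$ in part (b). We will take $c=\eta^4/2\le\eta$. The count is nondecreasing in its radius, so there is nothing to prove if $N=0$. Otherwise put

$$j=\min\{N,\lfloor\eta^2m\rfloor\}\ge\tfrac12\eta^2\min\{N,m\}.$$

It suffices to show that every design of layer rank $k\le\eta^2jm$ exceeds the stated risk. Fix such a design.

Apply Lemma 4 with $\tau_i=R^2/(4G_i(\eta\rho)^2)$, using its untrimmed form for part (b). This supplies $w,l,X,S_i,q,M$. Set

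$$g=\frac{\eta\rho}{\sqrt{r_l}},\qquad s=\frac{2g}\kappa,\qquad \mu=\frac\rho{80}\sqrt{\frac{\tau_l}M},\qquad d\pi=\frac{wq}M\,d\nu.$$

Then $s\ge4B/\kappa^2$. The measure $\pi$ is a probability measure concentrated on $\{q>0\}\subseteq\Omega$. For every nonnegative function $Z$ of the input, Jensen's inequality gives

$$\mathbb E_\pi\frac Z{\sqrt q}\le\Big(\frac{\mathbb E_\nu[wZ^2]}M\Big)^{1/2}. \tag{20}$$

### D.2 A random update in the kernel

Draw the following independently:

- $u$, uniform on the unit sphere of $\mathbb R^m$;
- $v$, with $v_t=\varepsilon_t\mathbf 1\{a_t<0\}/\sqrt m$ for independent uniform signs $\varepsilon_t$;
- $\xi$, a standard Gaussian vector with the dimension of $\phi_l$;
- a test input $x\sim\pi$.

Define $o_i$ as in Lemma 3, and set $\Delta_i=0$ for $i<l$. Projections of matrices use the Frobenius inner product.

**Seed layer.** The subspace $\{Z:J_l(ZX^{1/2})=0\}$ has codimension at most $k$. Let $F$ be the projection of $o_l\xi^\top$ onto its orthogonal complement, and put

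$$\Delta_l=\mu(o_l\xi^\top-F)X^{1/2}.$$

Then $J_l\Delta_l=0$. The vectorization of $o_l\xi^\top$ has second moment at most $I/m$, so

$$\mathbb E\|F\|_F^2\le k/m\le\eta^2M. \tag{21}$$

By property 2 of Lemma 4,

$$\mathbb E\|\Delta_l\|_F\le\mu\Big(\sqrt{\operatorname{tr}X}+\eta\sqrt{M/\tau_l}\Big)\le\rho/40.$$

**Later layers.** For $i>l$, let $V_i$ consist of the matrices in $\ker J_i$ that vanish on the eigenvectors of $S_i$ with eigenvalue above $2\tau_i$. By property 3, its codimension is at most $k+jm\le2\eta^2m^2$.

Let $E_i$ be the projection of $o_i[u;0]^\top$ onto $V_i^\perp$, and put $\Delta_i=s(o_i[u;0]^\top-E_i)\in V_i$. For every draw,

$$J_i\Delta_i=0,\qquad \|\Delta_i\|_F\le s,\qquad \mathbb E_\nu\big[w\|\Delta_i\phi_i\|^2\big]\le2\tau_is^2. \tag{22}$$

Thus $J\Delta=0$ always, and $\Delta$ does not depend on $x$. The later layers contribute at most $r_ls^2\le\rho^2/4$ to $\|\Delta\|^2$. Markov's inequality bounds the probability of $\|\Delta_l\|_F>\rho/2$ by $1/20$. Hence

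$$\Pr(\|\Delta\|>\rho)\le1/20. \tag{23}$$

### D.3 The conditions of Lemma 3

We use concentration on the sphere (Vershynin, 2018, Theorem 5.1.4). There is an absolute $c_0>0$ such that every 1-Lipschitz function $\varphi$ satisfies

$$\Pr(|\varphi(u)-\mathbb E\varphi(u)|>t)\le2e^{-c_0mt^2}.$$

In particular, its variance is $O(1/m)$. Below, $c_1>0$ depends only on $\beta$.

**Readout.** By (3), each of $a^\top\sigma(\pm v)$ has mean at most $-4\kappa$ and variance at most $1/(4m)$. The first condition in (9) therefore fails with probability at most $1/(8\kappa^2m)$.

**Active units.** Fix $x\in\Omega$, a layer, and a sign. The square root of the sum in (9) is a 1-Lipschitz function of $u$. Its mean square is at least $\beta/2=4\kappa$, so its mean is at least $\sqrt{3\kappa}$ once $C$ is large. The condition fails with probability at most $2e^{-c_1m}$.

**Projection errors.** For every $m\times m$ matrix $Z$, the fourth moments of the sphere give

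$$\mathbb E(u^\top Zu)^2\le\frac{(\operatorname{tr}Z)^2+2\|Z\|_F^2}{m^2}.$$

For $l<i<D$, sum this over the left $m\times m$ blocks of an orthonormal basis of $V_i^\perp$. By Bessel's inequality, the squared traces sum to at most $m$. Therefore

$$\mathbb E\|E_i\|_F^2\le1/m+4\eta^2\le5\eta^2.$$

The map $u\mapsto\|E_i\|_F$ is 2-Lipschitz on the sphere, so $\Pr(\|E_i\|_F>\kappa^2/4)\le2e^{-c_1m}$.

If $l<D$, the vectorization of $v[u;0]^\top$ has second moment at most $I/m^2$. Thus $\mathbb E\|E_D\|_F^2\le2\eta^2$, and $\Pr(\|E_D\|_F>\kappa^2/4)\le32\cdot10^{-12}$.

There are at most $3L$ exponentially small terms. Since $m\ge C\log(2L)$, taking $C$ large gives

$$\Pr\big(\text{(9) or (10) fails}\big)\le1/20. \tag{24}$$

### D.4 The seed dominates all errors

In Lemma 3, take $\omega=\mu\,\xi^\top X^{1/2}\phi_l$ and $e=-\mu FX^{1/2}\phi_l$. Given $x$, the ratio $\omega/(\mu\sqrt q)$ is standard normal. Hence

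$$\Pr\Big(\frac{|\omega|}{\mu\sqrt q}<\frac1{20}\Big)\le\frac1{20}. \tag{25}$$

Recall that $\kappa s=2g$. When (9) and (10) hold, inequality (11) gives $f_\Delta(x)\le0$ as soon as $\kappa|\omega|/(\mu\sqrt q)\ge Y$, where

$$Y=\frac1{\mu\sqrt q}\Big(2\|e\|+\frac R{\Gamma_l(2g)}+2\sum_{i>l}\frac{\Gamma_i(2g)}{\Gamma_l(2g)}\|\Delta_i\phi_i\|\Big).$$

We bound the expectations of the three terms using (20) and $\mu\sqrt M=\rho\sqrt{\tau_l}/80$.

**First term.** Property 1 gives $\mathbb E_\nu[w\|e\|^2]\le\mu^2\|F\|_F^2$. By (21), this term has expectation at most $2\eta$.

**Second term.** We have $w\le1$ and $\sqrt{\tau_l}=R/(2\eta\rho\,\Gamma_l(g))$. Its expectation is therefore at most

$$\frac{80R}{\rho\sqrt{\tau_l}\,\Gamma_l(2g)}=160\eta\,\frac{\Gamma_l(g)}{\Gamma_l(2g)}\le160\eta.$$

**Third term.** For $i>l$ we have $\eta\rho/\sqrt{r_i}\ge g$, so $\sqrt{\tau_i/\tau_l}\le\Gamma_l(g)/\Gamma_i(g)$. Consequently,

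$$\frac{\Gamma_i(2g)\sqrt{\tau_i}}{\Gamma_l(2g)\sqrt{\tau_l}}\le\prod_{l<i'\le i}\frac{\alpha_{i'}+g}{\alpha_{i'}+2g}\le\Big(\frac{1+g}{1+2g}\Big)^{i-l}.$$

These ratios sum to at most $(1+g)/g$, regardless of depth. By (22), the third term has expectation at most

$$\frac{160\sqrt2\,s}\rho\cdot\frac{1+g}g=\frac{320\sqrt2}\kappa\cdot\frac{1+g}\rho\le\frac{906\,\eta}\kappa,$$

using $1/\rho\le\eta$ and $g/\rho\le\eta$.

Together, $\mathbb EY\le162\eta+906\eta/\kappa\le\kappa/400$. Markov's inequality gives

$$\Pr(Y>\kappa/20)\le1/20. \tag{26}$$

### D.5 Returning to the protected distribution

By (23)–(26), with probability at least $4/5$ both $\|\Delta\|\le\rho$ and $f_\Delta(x)\le0$. The update is independent of $x$. Fubini's theorem therefore gives one fixed $\Delta$, with $J\Delta=0$ and $\|\Delta\|\le\rho$, whose flip set $\mathcal F$ has $\pi(\mathcal F)\ge4/5$.

For part (a), properties 1 and 4 give $d\pi/d\nu\le2L/\vartheta$. Thus

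$$\nu(\mathcal F)\ge\frac{2\vartheta}{5L}>\frac{\vartheta}{3L}.$$

For part (b), $w\equiv1$, and $q$ is a sum of squared linear forms in $\phi_l$. Minkowski's inequality and the kurtosis bound give $\|q\|_{L_2(\nu)}\le\sqrt K\,M$. By Cauchy–Schwarz, $4/5\le\pi(\mathcal F)\le\sqrt{K\nu(\mathcal F)}$. Thus

$$\nu(\mathcal F)\ge\frac{16}{25K}>\frac1{2K}.\qquad∎$$

## E PROOFS OF THE COROLLARIES

### E.1 Corollary 5

At fixed depth and for $\rho\ge1$, both $G_l(3\rho)$ and $G_l(c\rho)$ have order $\rho^{r_l}$. The eigenvalue upper bounds make the count in Theorem 1, with $\vartheta=0$, at most $O(\rho^{2D/p})$.

In the stated range, the first layer alone makes the minimum in Theorem 2(b), with $L=D$, at least a constant times $\rho^{2D/p}$. Taking $C'$ large ensures the conditions on $\rho$. It also ensures the condition on $m$, because $m\ge\rho^{2D/p}$. This proves (12).

For the linearized margin, with any choice of ReLU derivatives in $[0,1]$,

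$$|\nabla f^\top\Delta|\le(1+B)^D\sum_l\|\Delta_l\phi_l\|.$$

By Markov's inequality, it suffices to anchor the activation eigenvalues above a constant times $\rho^{-2}$. This costs layer rank $O(m\rho^{2/p})$.

The same display shows that $\mathbb E\nabla f\nabla f^\top$ has trace at most $(1+B)^{2D}\sum_l\operatorname{tr}\Sigma_l=O(1)$. It therefore has $O(\rho^2)$ eigenvalues above $\epsilon\gamma^2/\rho^2$. Anchoring the corresponding eigenvectors also gives linearized risk at most $\epsilon$. ∎

### E.2 Corollary 6

Let $l=D-L+1$. If $G_l(c\rho)>\Lambda$, then $N_L(c\rho,R,0)\ge j$. Theorem 2(b) then gives the claim, provided $\rho\ge C(1+B\sqrt L)$.

For a plain network, take $L=\lceil\log_2\Lambda\rceil+1$ and $c\rho\ge2\sqrt L$. Then $G_l(c\rho)\ge2^L>\Lambda$.

For a residual network, take $c\rho\ge1$. Since $1+t\ge2^t$ on $[0,1]$, for $L\ge2$,

$$G_l(c\rho)\ge L^{-1/2}(1+L^{-1/2})^{L-2}\ge L^{-1/2}\,2^{\sqrt L-2}.$$

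This exceeds $\Lambda$ when $L=\lceil C''\log^2\Lambda\rceil$ for a large absolute constant $C''$.

In both cases, the stated radius and depth meet all these requirements once $C'$ is large. ∎

### E.3 Corollary 7

Rows formed from $n$ gradients have rank at most $n$, which proves item 1.

For item 2, impose $\Delta_l\bar h_{l-1}=0$ on all $n$ examples in every layer. This design has layer rank at most $nm$. By (13) and induction, it leaves every preactivation of those examples unchanged. The rule therefore accepts its whole region, and Theorem 2 forces $nm\ge cmN$.

For the converse we use the matrix Chernoff bound (Tropp, 2012). If $n$ independent positive semidefinite $d'\times d'$ matrices each have mean $I$ and norm at most $H'$, their average is at least $I/2$ except with probability $d'e^{-n/(8H')}$. Apply this in each layer, with $H'=H+1$, to

$$(\Sigma_l+\tau_lI)^{-1/2}(\phi_l\phi_l^\top+\tau_lI)(\Sigma_l+\tau_lI)^{-1/2}.$$

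With probability at least $1-\delta_0$, all empirical second moments satisfy $\widehat\Sigma_l+\tau_lI\succeq(\Sigma_l+\tau_lI)/2$. Every row $y$ of a permitted $\Delta_l$ has $y^\top\widehat\Sigma_ly=0$, and hence $y^\top\Sigma_ly\le\tau_l\|y\|^2$. This is (15) with $A$ equal to the whole input space. The rest of Appendix A gives risk at most $b+\epsilon$. ∎
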